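\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\algoname{SiGMA}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\U{\mathcal{U}}
\def\Err{\mathcal{E}}

\begin{document}

\title{A Single-timescale Algorithm for Decentralized Non-convex Optimization with Dissipative Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a decentralized algorithm must be tuned to its communication layer. We consider $n$ agents with $L$-smooth, possibly non-convex objectives and exact gradients. The gossip step is a black box that preserves the weighted sum of its inputs and does not increase their variance in expectation. It may be nonlinear, random, time varying or adversarial, and it covers suitable forms of compressed, directed and delayed communication. We propose the \algoname{} algorithm, which designates one agent as an anchor and uses only $n$, $L$ and the gossip weights. It decreases a majorizer of the objective in expectation under every such gossip step. If the weights are equal and each step removes an unknown fraction $p$ of the variance, the average squared gradient norm after $T$ iterations is $\mathcal{O}(n/(pT))$. We prove a matching lower bound when $n$ is a power of two. Every linear method whose loss stays within a constant multiple of the initial gap under all such steps has error $\Omega(\min\{1,n/(pT)\})$. If its agents all follow the same rule, its worst-case error does not vanish.
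\end{abstract}

\section{Introduction}
Consider $n\ge2$ agents, indexed by $[n]:=\{1,\dots,n\}$, who cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The function $f_i$ is smooth, possibly non-convex, and known only to agent $i$. The links between the agents may appear, disappear, delay messages or compress them.

A common design for \eqref{eq:problem} has two layers. A fast gossip recursion drives the agents towards agreement, and a slow recursion descends on $f$. Mathkar and Borkar \cite{mathkar} studied this design for nonlinear gossip. Liu, Yau and Wai \cite{ticopd} combined it with majorization-minimization (MM) to obtain the TiCoPD algorithm. It converges at rate $\mathcal{O}(1/T)$ with a step size of order $\delta^3$, where $\delta$ measures the quality of the compressor. They left the dependence on $\delta$ open, and later extended the method to random graphs and noisy links \cite{ticopd2}.

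Sharper rates are now available, and they too depend on tuning. On a fixed graph with spectral gap $\rho$, the line of work \cite{choco,beer,cedef} has reached $\mathcal{O}(1/(\delta\rho^2T))$ with a single loop. Inner loops reduce the cost of compressed consensus to $\widetilde{\mathcal{O}}(1/(\delta\sqrt\rho))$ rounds \cite{ascent}. On time varying graphs whose mixing matrices have a known gap $p$, the rate $\widetilde{\mathcal{O}}(1/(pT))$ is attainable \cite{huangyuan}. Gradient tracking handles directed and delayed links \cite{diging,sonata,asysonata}. In these results, the step size or the length of the inner loop is computed from a bound on the quality of communication. Such a bound is hard to obtain for an unreliable network, and the guarantees are lost if it is too optimistic.

Existing ways of avoiding this tuning have restrictions. Network-independent step sizes are known for convex problems on fixed graphs \cite{nids}, and dual methods need little information about the network when every $f_i$ is strongly convex \cite{zgs,wulu}. Normalized methods use step sizes that shrink with time or with the horizon \cite{paramfree,sadiev}. Token methods \cite{walkman,rmiso} treat non-convex problems, but they must deliver one vector intact from agent to agent.

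We show that the two timescales can be merged for non-convex problems, and we determine what this costs. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We propose the \textbf{Si}ngle-timescale \textbf{G}ossip algorithm with \textbf{M}ajorization and an \textbf{A}nchor (\algoname). It runs on top of any \emph{dissipative} gossip step, meaning one that preserves the weighted sum and does not increase the variance in expectation. It needs exact gradients, the values of $n$, $L$ and the gossip weights, and one designated agent. It uses no spectral gap, compression level or delay bound.
\item For equal weights and a gossip step that removes a fraction $p$ of the variance, we prove the rate $\mathcal{O}(n/(pT))$ without bounded heterogeneity. The same analysis gives $\mathcal{O}(n^2/T)$ on every sequence of connected graphs. It gives $\mathcal{O}(1/T)$ for directed and delayed links under a hitting time condition, and a $1/\delta$ dependence for compressed links.
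\item We prove that $n/(pT)$ is the optimal rate among linear methods whose loss remains within a constant multiple of the initial gap under all dissipative gossip, when $n$ is a power of two. In this class, no method that treats all agents alike has vanishing worst-case error.
\end{itemize}
The factor $n$ makes \algoname{} slower than tuned methods on a network known to mix well. The lower bound shows that, for linear methods, this is the price of being safe on every network.

\section{Problem Statement}\label{sec:problem}
We first describe the communication layer. A \emph{gossip state} is a finite collection of \emph{slots} $(w_k,y_k)$, with weights $w_k>0$ and values $y_k\in\R^d$. Slot $i\in[n]$ belongs to agent $i$. Any further slots represent link memories or packets in transit. A \emph{gossip step} replaces the state by another state $(w'_l,y'_l)$ with
\begin{equation}\label{eq:conserve}
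\sum_l w'_l=\sum_k w_k=:\Omega,\qquad \sum_l w'_ly'_l=\sum_k w_ky_k .
\end{equation}
Its \emph{dissipation} is
\begin{equation}\label{eq:gamma}
\Gamma:=\sum_k w_k\|y_k-u\|^2-\sum_l w'_l\|y'_l-u\|^2 .
\end{equation}
By \eqref{eq:conserve}, $\Gamma$ does not depend on $u\in\R^d$. The step may be random and may depend on the whole past. It is \emph{dissipative} if $\Gamma$ has non-negative expectation given the past.

In the \emph{plain model} there are just $n$ slots, all of weight one. Put $\mathrm{Var}(y):=\sum_i\|y_i-\bar y\|^2$, where $\bar y$ is the mean. A plain step is \emph{$p$-contractive} if $\E\,\mathrm{Var}(y')\le(1-p)\mathrm{Var}(y)$ given the past. We will use three families of dissipative steps.

\vspace{.1cm}\noindent\textbf{Averaging.} In the plain model, apply a doubly stochastic matrix to each coordinate. The matrices may differ between coordinates and may depend on $y$. Jensen's inequality gives $\Gamma\ge0$. This includes time varying graphs, pairwise gossip, and symmetric exchanges that are sparsified, clipped or event triggered.

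\vspace{.1cm}\noindent\textbf{Transport.} Let slot $k$ pass a fraction $P_{kl}$ of its content to slot $l$, where $P$ is row stochastic:
\begin{equation}\label{eq:transport}
w'_l=\sum_k w_kP_{kl},\qquad w'_ly'_l=\sum_k w_kP_{kl}y_k .
\end{equation}
Empty slots are discarded, and agents keep positive weight. Then $\Gamma=\sum_{k,l}w_kP_{kl}\|y_k-y'_l\|^2\ge0$. This is push-sum \cite{pushsum} on a directed graph. A delayed packet is a slot that has not yet merged with its receiver.

\vspace{.1cm}\noindent\textbf{Compression.} Give each link $e=\{i,j\}$ a slot $(\sigma_e,y_e)$ stored at both ends, with $\sum_{e\ni i}\sigma_e\le w_i$. Agent $i$ sends $m_{ie}=Q(v_{ie})$ over $e$, where $v_{ie}=y_i-y_e$. As in \cite{ticopd}, the compressor satisfies $\E\|Q(v)-v\|^2\le(1-\delta)^2\|v\|^2$ given the past. The weights stay fixed, and
\begin{equation}\label{eq:compress}
y'_i=y_i-\sum_{e\ni i}\frac{\sigma_em_{ie}}{3w_i},\qquad y'_e=y_e+\frac{m_{ie}+m_{je}}3 .
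\end{equation}
Expand \eqref{eq:gamma} at $u=0$. The terms linear in the messages equal $\frac23\sum\sigma_e\langle v_{ie},m_{ie}\rangle$. By the Cauchy--Schwarz inequality, the quadratic terms subtract at most $\frac13\sum\sigma_e\|m_{ie}\|^2$. Hence
\begin{equation}\label{eq:compgamma}
\Gamma\ge\frac13\sum_i\sum_{e\ni i}\sigma_e\big(\|v_{ie}\|^2-\|m_{ie}-v_{ie}\|^2\big),
\end{equation}
and the step is dissipative for every $\delta\in[0,1]$.

\section{Proposed \algoname{} Algorithm}\label{sec:alg}
The aim is to find one function that both layers decrease, so that neither has to wait for the other. Two ingredients are needed: (i) a majorizer of $nf$ that contains the gossip state, and (ii) updates under which a single agent can follow the minimizer of this majorizer.

\vspace{.1cm}\noindent\textbf{Majorization Minimization.} Agent $i$ keeps a point $x_i$ and the gradient $g_i=\nabla f_i(x_i)$. For $L$-smooth $f_i$, the quadratic
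\begin{align}
\U(u):={}&\sum_{i=1}^n\big[f_i(x_i)+\langle g_i,u-x_i\rangle+L\|u-x_i\|^2\big]\notag\\
&+L\sum_k w_k\|y_k-u\|^2\label{eq:U}
\end{align}
lies above $nf$. Its minimizer is
\begin{equation}\label{eq:z}
z=\frac1{n+\Omega}\Big(\sum_i\Big(x_i-\frac{g_i}{2L}\Big)+\sum_k w_ky_k\Big).
\end{equation}
By \eqref{eq:gamma}, a gossip step subtracts the constant $L\Gamma$ from $\U$. It therefore leaves $z$ unchanged, however nonlinear the step is.

\vspace{.1cm}\noindent\textbf{Single-timescale Updates.} We choose the local update to preserve $x_i-g_i/(2L)+w_iy_i$, so that it also changes $\U$ by a constant. The only operation that moves the minimizer is performed by agent $1$, the \emph{anchor}, which overwrites its slot value by $z$. Since the anchor causes every change of \eqref{eq:z}, it knows $z$ exactly without collecting any sum from the network.

Algorithm~\ref{alg} lists the updates. An iteration uses one gossip step and one gradient per agent. In the plain model, $w_i=1$ and $\Omega=n$, so the only parameters are $n$ and $L$.

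\begin{algorithm}[t]
\caption{\algoname}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $L$, and initial weights of total $\Omega$, with $w_i^0\ge1$ for $i\in[n]$.
\STATE Set $z^0=x_i^0=0$, $g_i^0=\nabla f_i(0)$ and $y_i^0=g_i^0/(2Lw_i^0)$. All other slots have value $0$.
\FOR{$t=0,1,2,\dots$}
\STATE \emph{Anchor update:} agent $1$ computes
\[ z^{t+1}=z^t+\frac{w_1^t}{n+\Omega}(z^t-y_1^t) \]
and sets $\tilde y_1=z^t$. For $k\ne1$, put $\tilde y_k=y_k^t$.
\STATE \emph{Gossip:} one step maps $(w^t,\tilde y)$ to $(w^{t+1},y')$.
\STATE \emph{Local update:} each $i\in[n]$, with $w=w_i^{t+1}$, sets
\begin{align*}
x_i^{t+1}&=\frac{x_i^t+wy'_i}{1+w},\qquad g_i^{t+1}=\nabla f_i(x_i^{t+1}),\\
y_i^{t+1}&=x_i^{t+1}+\frac{g_i^{t+1}-g_i^t}{2Lw}.
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The first line of \eqref{eq:U} is a MISO surrogate \cite{miso}. The closest algorithms are Walkman \cite{walkman} and RMISO \cite{rmiso}, in which a token carries a global variable to the agents one at a time. Here that variable stays at the anchor, and the second line of \eqref{eq:U} accounts for whatever the network does to the messages. The local update follows the dual-free idea of \cite{dualfree}, and the conservation law resembles that of \cite{zgs}. The use of MM to couple optimization with nonlinear gossip is due to \cite{ticopd}, where the consensus penalty is majorized and two timescales are kept.
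\end{remark}

\section{Convergence analysis}\label{sec:conv}
We first show that no dissipative communication layer can destabilize \algoname, and then derive rates. Write $\E_t$ for expectation given the history up to the gossip step of iteration $t$.

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{a:diss}
Every gossip step satisfies \eqref{eq:conserve}, and its dissipation $\Gamma^t$ satisfies $\E_t\Gamma^t\ge0$.
\end{assumption}
\noindent The second assumption allows the network to be disconnected for arbitrarily long periods.

Let $\U^t$ be \eqref{eq:U} at the start of iteration $t$, and put $V^t:=\min\U^t-nf^\star$. The initial gap and the consensus error are
\begin{align*}
\Delta_0&:=f(0)-f^\star+\frac1{nL}\sum_i\|\nabla f_i(0)\|^2,\\
\Err^t&:=\sum_i\|x_i^t-z^t\|^2+\sum_k w_k^t\|y_k^t-z^t\|^2 .
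\end{align*}
In the notation of Algorithm~\ref{alg}, we also set
\begin{gather*}
A^t:=\sum_i\frac{w_i^{t+1}}{1+w_i^{t+1}}\|y'_i-x_i^t\|^2,\quad B^t:=w_1^t\|y_1^t-z^t\|^2,\\
S^t:=\sum_k w_k^t\|\tilde y_k-\tilde y_1\|^2 .
\end{gather*}

\begin{theorem}\label{t:descent}
Under Assumptions~\ref{a:smooth}--\ref{a:diss}, on every sample path, $n(f(z^t)-f^\star)\le V^t$, $V^0\le n\Delta_0$, and
\begin{equation}\label{eq:descent}
V^{t+1}\le V^t-L\big(\tfrac12A^t+B^t+\Gamma^t\big).
\end{equation}
In particular, $\E f(z^t)-f^\star\le\Delta_0$ for all $t$.
\end{theorem}

Convergence requires that the network eventually connects the slots to the anchor. The constants in the next theorem quantify this. None of them is an input to the algorithm.

\begin{theorem}\label{t:rate}
Let Assumptions~\ref{a:smooth}--\ref{a:diss} hold and put $c_\Omega:=1+\Omega/n$. Suppose that one of the following holds for all $t$.
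\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We have $w_i^t\ge1$ for $i\in[n]$, and $\E_t\Gamma^t\ge S^t/H$ for a constant $H\ge1$. In this case put $K:=8H$.
\item The steps are transports \eqref{eq:transport} with matrices $P^t$, and $w_i^t\ge\omega\in(0,1]$ for $i\in[n]$. On every sample path, the chain with transitions $P^t,P^{t+1},\dots$, started from any slot at time $t$, is in slot $1$ at one of the times $t,\dots,t+\tau-1$ with probability at least $\frac12$. In this case put $K:=600\tau^2/\omega$.
\end{enumerate}
Then, for all $T\ge1$,
\begin{equation}\label{eq:rate}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z^t)\|^2&\le\frac{9c_\Omega KL\Delta_0}{T},\\
\frac1T\sum_{t=0}^{T-1}\frac{\E\,\Err^t}n&\le\frac{K\Delta_0}{LT}.
\end{aligned}
\end{equation}
If (C1) holds and $\|\nabla f\|^2\ge2\mu(f-f^\star)$ for some $\mu\in(0,L]$, then
\[ \E f(z^t)-f^\star\le\Big(1-\frac{\mu}{48c_\Omega HL}\Big)^t\Delta_0 . \]
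If the inequality in (C1) is weakened to $\E_t\Gamma^t\ge\chi(S^t)$, with $\chi$ non-decreasing and positive on $(0,\infty)$, then $\Err^t\to0$ and $\nabla f(z^t)\to0$ almost surely.
\end{theorem}
\noindent The last statement applies to nonlinear gossip that has no uniform contraction factor. We next evaluate $H$ in three settings.

\begin{corollary}\label{c:examples}
Under Assumption~\ref{a:smooth}, condition (C1) holds in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $p$-contractive steps in the plain model, $H=n/p$. Hence
\begin{equation}\label{eq:np}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z^t)\|^2\le\frac{144\,nL\Delta_0}{pT}.
\end{equation}
\item For averaging on any sequence of connected graphs, possibly chosen by an adaptive adversary, $H=12n^2$. Here link $\{i,j\}$ has mixing coefficient $1/(2\max\{d_i,d_j\})$, where $d_i$ is the current degree of $i$.
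\item For compressed gossip \eqref{eq:compress} with $\delta>0$ on a fixed graph of diameter $D$, there are weights supported on a spanning tree, independent of $\delta$, for which $\Omega\le6n$ and $H=24D^2/\delta$.
\end{enumerate}
\end{corollary}
\noindent The proofs are in Appendix~\ref{app:upper}. Cases (i) and (ii) use identical parameters. Case (iii) gives a $\delta^{-1}$ dependence where \cite{ticopd} has $\delta^{-3}$. Its weights use the graph, and it sends a separate message on each tree link, whereas TiCoPD broadcasts one message. We do not claim that the bound under (C2) is tight.

\section{A Matching Lower Bound}\label{sec:lower}
We now show that the factor $n$ in \eqref{eq:np} cannot be removed by a better linear design. Throughout this section we work in the plain model.

In a \emph{linear method}, each agent keeps a list of vectors, which initially contains only $0$. Between gossip calls it may append finitely many real linear combinations of listed vectors, and gradients of its own $f_i$ at listed vectors. In a call, each agent submits one listed vector and appends the value returned to it. After $T$ calls, the output $X$ is a linear combination of the vectors of all agents.

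The coefficients and the selections from the lists are fixed in advance. They may depend on the agent, the time, $n$, $L$ and $T$, but not on the functions or the gossip operator. The method is \emph{symmetric} if all agents follow the same rule, the output combination being arbitrary. Momentum, gradient tracking, inner loops and arbitrary step size schedules are all allowed.

Call the method \emph{$M$-safe} if
\begin{equation}\label{eq:safe}
f(X)-f^\star\le M\Delta_0
\end{equation}
whenever the $f_i$ are $L$-smooth strongly convex quadratics and every call applies the same linear $\frac1{2T}$-contractive operator on $(\R^d)^n$. By Theorem~\ref{t:descent}, \algoname{} with output $z^t$, $t\le T$, is a $1$-safe linear method.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ be a power of two, $M\ge1$, $T\ge1$ and $p\in(0,1]$. There is an $L$-smooth strongly convex quadratic $h$ on $\R^4$ such that every $M$-safe linear method with $T$ calls, run with $f_1=\dots=f_n=h$ and the $p$-contractive step $y_i'=(1-p)y_i+p\bar y$, satisfies
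\begin{equation}\label{eq:lower}
\|\nabla f(X)\|^2\ge\frac{c}{M^3}\min\Big\{1,\frac n{pT}\Big\}L\Delta_0>0 .
\end{equation}
For symmetric methods, the same holds for another such $h$ with the minimum replaced by $1$.
\end{theorem}

The function $h$ does not depend on the method, so \eqref{eq:lower} applies simultaneously to all safe iterates up to time $T$. It therefore matches \eqref{eq:np} for constant $M$ and $T\ge n/p$. The statement on symmetric methods shows that some asymmetry, such as an anchor, is necessary.

The theorem also constrains two-timescale designs. A linear method that satisfies \eqref{eq:safe} for all $p_0$-contractive operators is $M$-safe for $T\le1/(2p_0)$. During that period it cannot improve on the order of \eqref{eq:np}, even when the actual network averages perfectly.

The proof is in Appendix~\ref{app:lower}. There are $n-1$ orthogonal ways to split the agents into halves. A safe method must move slowly when the two halves of a split barely communicate. On the other hand, a bounded output cannot be sensitive to all the splits at once. So the method must move slowly even when no split is weak.

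Safety is required for all linear contractive operators. These include operators that rotate the coordinates, as contractive compressors may. The theorem does not cover methods that are safe only for non-negative mixing matrices, or methods whose coefficients adapt to the data.

\section{Conclusions}
Smooth non-convex decentralized optimization with exact gradients does not require a step size matched to the communication layer. With one anchor and knowledge of $n$, $L$ and the gossip weights, a single majorizer accounts for every dissipative gossip step. In the plain model, the resulting rate $n/(pT)$ is optimal among safe linear methods when $n$ is a power of two. It remains open to treat stochastic gradients and to find the optimal rate when safety is required only for non-negative mixing matrices.

\appendices
\section{Proofs for Section~\ref{sec:conv}}\label{app:upper}

\subsection{Proof of Theorem~\ref{t:descent}}
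The initialization makes \eqref{eq:z} equal to $z^0=0$. Therefore
\[ V^0=n(f(0)-f^\star)+\sum_i\frac{\|g_i^0\|^2}{4Lw_i^0}\le n\Delta_0 . \]
Assume that $z^t$ minimizes $\U^t$, and follow the three updates.

The anchor update lowers the value of $\U$ at $z^t$ by $LB^t$, so it lowers $\min\U$ by at least $LB^t$. By \eqref{eq:z}, the new minimizer is $z^{t+1}$. The gossip step then subtracts the constant $L\Gamma^t$.

For the local update, drop the index $i$ and mark new values by $+$. Direct substitution gives
\[ x^+-\frac{g^+}{2L}+wy^+=x-\frac g{2L}+wy' . \]
Thus the terms of \eqref{eq:U} belonging to this agent change by a constant, which we evaluate at $u=x^+$. Put $r=x^+-x$, so that $y'-x^+=r/w$. Before the update these terms equal
\[ f_i(x)+\langle g,r\rangle+L\|r\|^2+\frac Lw\|r\|^2 . \]
After it they equal
\[ f_i(x^+)+\frac{\|g^+-g\|^2}{4Lw}\le f_i(x)+\langle g,r\rangle+\Big(\frac L2+\frac L{4w}\Big)\|r\|^2 . \]
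The decrease is at least $\frac L2(1+\frac1w)\|r\|^2=\frac L2\frac w{1+w}\|y'-x\|^2$. Summing over the agents proves \eqref{eq:descent}, and $z^{t+1}$ minimizes $\U^{t+1}$.

Finally, smoothness of the $f_i$ gives
\begin{equation}\label{eq:sandwich}
\tfrac L2\Err^t\le V^t-n(f(z^t)-f^\star)\le\tfrac{3L}2\Err^t .
\end{equation}
The bound on $\E f(z^t)$ follows from \eqref{eq:descent}, \eqref{eq:sandwich} and Assumption~\ref{a:diss}. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:rate}}
We begin with three estimates. Since $V^t\ge0$, \eqref{eq:descent} yields
\begin{equation}\label{eq:budget}
\sum_{t\ge0}\E\big[\tfrac12A^t+B^t+\Gamma^t\big]\le\frac{n\Delta_0}L .
\end{equation}
Next, $\nabla\U^t(z^t)=0$ implies
\begin{align*}
n\nabla f(z^t)={}&\sum_i\big[\nabla f_i(z^t)-g_i^t-2L(z^t-x_i^t)\big]\\
&-2L\sum_kw_k^t(z^t-y_k^t).
\end{align*}
Smoothness and the Cauchy--Schwarz inequality then give
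\begin{equation}\label{eq:grad}
\|\nabla f(z^t)\|^2\le9c_\Omega L^2\Err^t/n .
\end{equation}
For the third estimate, suppose that $w_i^{t+1}\ge\omega$ for $i\in[n]$, where $\omega\le1$. By \eqref{eq:gamma} with $u=z^t$, we have $\sum_lw_l^{t+1}\|y'_l-z^t\|^2=S^t-\Gamma^t$. We also have $\sum_kw_k^t\|y_k^t-z^t\|^2=B^t+S^t$. Use $\|x_i^t-z^t\|^2\le2\|x_i^t-y'_i\|^2+2\|y'_i-z^t\|^2$ and apply $\E_t$ to obtain
\begin{equation}\label{eq:err}
\Err^t\le B^t+\frac{3S^t+4\E_tA^t}{\omega}.
\end{equation}
By \eqref{eq:grad}, both bounds in \eqref{eq:rate} follow from
\begin{equation}\label{eq:goal}
\sum_{t\ge0}\E\,\Err^t\le Kn\Delta_0/L .
\end{equation}

\emph{Condition (C1).} Taking $\omega=1$ in \eqref{eq:err} gives
\begin{equation}\label{eq:c1}
\Err^t\le8H\,\E_t\big[\tfrac12A^t+B^t+\Gamma^t\big],
\end{equation}
and \eqref{eq:budget} proves \eqref{eq:goal}.

If $\|\nabla f\|^2\ge2\mu(f-f^\star)$, then \eqref{eq:sandwich}, \eqref{eq:grad} and $c_\Omega\ge2$ give $V^t\le6c_\Omega L^2\Err^t/\mu$. Combining this with \eqref{eq:descent} and \eqref{eq:c1} yields $\E_tV^{t+1}\le(1-\mu/(48c_\Omega HL))V^t$.

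Under the weakened condition, \eqref{eq:budget} shows that $\E_tA^t$, $B^t$ and $\E_t\Gamma^t$ are almost surely summable. Hence $S^t\to0$, and \eqref{eq:err} and \eqref{eq:grad} give the last claim of the theorem.

\emph{Condition (C2).} Fix a sample path. Put
\[ a_t:=(B^t+S^t)^{1/2},\qquad b_t:=(\tfrac12A^t+B^t+\Gamma^t)^{1/2}. \]
Since $\Gamma^t\ge0$, \eqref{eq:descent} gives $\sum_tb_t^2\le n\Delta_0/L$. By \eqref{eq:sandwich}, the sequence $a_t$ is bounded.

Let $(\kappa_s)$ be an auxiliary Markov chain on the slots, with transitions $P^s$ and initial measure $w^0$ of total mass $\Omega$. Its marginal at time $s$ is $w^s$. Put $Y_s:=y^s_{\kappa_s}-z^s$, whose $L^2$ norm is $a_s$. The increment $Y_{s+1}-Y_s$ has four parts.
\begin{itemize}[leftmargin=*]
\item Overwriting slot $1$ contributes $L^2$ norm $\sqrt{B^s}$.
\item The gossip step contributes $\sqrt{\Gamma^s}$, by the formula following \eqref{eq:transport}.
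\item The local update contributes at most $\frac32\sqrt{A^s}$, because $\|y^+-y'\|\le\frac32\|r\|/w$ in the notation above.
\item The change of $z$ contributes $\sqrt\Omega\,\|z^{s+1}-z^s\|\le\sqrt{B^s}$.
\end{itemize}
In addition, $Y_s\mathbf 1\{\kappa_s=1\}$ has $L^2$ norm $\sqrt{B^s}$. These five norms sum to at most $4b_s$.

Let $N_t$ be the event that the chain avoids slot $1$ at times $t,\dots,t+\tau-1$. Telescoping up to the first visit to slot $1$, or up to time $t+\tau$ on $N_t$, gives
\begin{align*}
\|Y_t\|\le{}&\sum_{s=t}^{t+\tau-1}\big(\|Y_{s+1}-Y_s\|+\|Y_s\|\mathbf 1\{\kappa_s=1\}\big)\\
&+\|Y_{t+\tau}\|\mathbf 1_{N_t}.
\end{align*}
Take the conditional expectation given $\kappa_t$. By (C2) and the Cauchy--Schwarz inequality, the last term becomes at most $(\frac12\E[\|Y_{t+\tau}\|^2\mid\kappa_t])^{1/2}$. Taking $L^2$ norms gives
\[ a_t\le4\sum_{s=t}^{t+\tau-1}b_s+2^{-1/2}a_{t+\tau}. \]
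As $a_t$ is bounded, iteration yields $a_t\le4\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor/2}b_{t+j}$. The coefficients sum to at most $14\tau$. Young's convolution inequality therefore gives $\sum a_t^2\le196\tau^2\sum b_t^2$.

The derivation of \eqref{eq:err} holds here without $\E_t$, since $\Gamma^t\ge0$. It gives $\Err^t\le(3a_t^2+8b_t^2)/\omega$, which proves \eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Corollary~\ref{c:examples}}
Write $y$ for the input of the gossip step and $S$ for $S^t$.

(i) We have $\|y_1-\bar y\|^2\le(1-\frac1n)\mathrm{Var}(y)$. Hence $S=\mathrm{Var}(y)+n\|y_1-\bar y\|^2\le n\mathrm{Var}(y)\le\frac np\E_t\Gamma^t$.

(ii) The mixing matrix $W$ is symmetric with diagonal at least $\frac12$. Thus $0\preceq W\preceq I$ and $I-W^2\succeq I-W$, so
\[ \Gamma^t\ge\sum_{\{i,j\}}W_{ij}\|y_i-y_j\|^2 . \]
We use the path argument for Metropolis walks \cite{metropolis}. Any vertex is adjacent to at most three vertices of a shortest path, so the degrees along that path sum to at most $3n$. The sum of $1/W_{ij}$ along a shortest path from $k$ to $1$ is then at most $12n$. The Cauchy--Schwarz inequality gives $\|y_k-y_1\|^2\le12n\Gamma^t$, and we sum over $k$.

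(iii) We use subtree weights, as in \cite{fastest}. Take a breadth-first tree rooted at agent $1$, and let $n_i$ be the size of the subtree of $i$. Set $w_i=1+2n_i/D$, and set $\sigma_e=n_i/D$ for the link $e$ from $i\ne1$ to its parent. Then $\sum_{e\ni i}\sigma_e\le w_i$. Since $\sum_{i\ne1}n_i\le nD$, we have $\Omega\le6n$.

For $i\ne1$, the numbers $n_j$ in the subtree of $i$ sum to at most $Dn_i$. So the slot of its parent link $e$ and all slots below it have total weight at most $4n_i=4D\sigma_e$. Each difference $y_k-y_1$ is a signed sum of at most $2D$ vectors $v_{je}$ along the tree. Consequently,
\[ S\le8D^2\sum_j\sum_{e\ni j}\sigma_e\|v_{je}\|^2\le\frac{24D^2}\delta\E_t\Gamma^t , \]
where the last step uses \eqref{eq:compgamma}. \hfill$\square$

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}
We use two classical facts \cite{zygmund}. Bernstein's inequality states that a trigonometric polynomial $P$ of degree at most $m$ satisfies $\|P'\|_\infty\le m\|P\|_\infty$. The de la Vall\'ee Poussin operator $\mathcal V_m$ is linear and has norm at most $3$ on continuous periodic functions. Its values have degree at most $2m$, and it fixes trigonometric polynomials of degree at most $m$.

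We also need an estimate for polynomials with a multiple zero on the boundary of a disc. Estimates of this type go back to \cite{lsv}.

\begin{lemma}\label{l:poly}
Let $P$ be a polynomial of degree at most $T$ with a zero of order at least $m\ge1$ at $0$. Suppose that $|P(s)|\le1$ for $|1-s|\le1$. Then, for $q\in[0,1]$,
\[ |P(q)|\le\exp\Big(-\frac{m^2}{24(m+qT)}\Big). \]
\end{lemma}
\begin{proof}
We may assume $m\le T$ and $q>0$. The maximum principle outside the disc gives $|P(s)|\le\max\{1,|1-s|\}^T$. Hence $|P|\le e^m$ on $|s|=m/T$, and Schwarz's lemma gives $|P(s)|\le(eT|s|/m)^m$ inside this circle. In particular, $|P(s)|\le e^{-m}$ for $|s|\le\alpha:=m/(e^2T)$.

This bound holds on the arc $\{1-e^{\mathrm i\theta}:|\theta|\le\alpha\}$. The Poisson kernel at $q$ is at least $q/(q+|\theta|)^2$. The harmonic measure of the arc is therefore at least
\[ \frac\alpha{\pi(q+\alpha)}=\frac m{\pi(m+e^2qT)}\ge\frac m{24(m+qT)}. \]
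The claim follows because $\log|P|$ is subharmonic.
\end{proof}

Set $\beta=6\sqrt M$, $\Lambda=24\log(64\beta)$ and
\begin{equation}\label{eq:params}
\begin{gathered}
q=\min\Big\{p,\frac{256\beta^2p}n\Big\},\qquad m=\big\lceil\Lambda+\sqrt{\Lambda qT}\big\rceil,\\
\phi_0=\frac1{48\beta m},\qquad \mu=\frac{L\phi_0^2}{40\beta}.
\end{gathered}
\end{equation}
Identify $\R^4$ with $\C^2$, and write $x^{(1)},x^{(2)}$ for the complex coordinates. Let
\[ h(x)=\frac\mu2|x^{(1)}-1|^2+\frac L2|x^{(2)}|^2 . \]
Let $X_\star$ be the output of the run described in the theorem. We will show that $|X_\star^{(1)}|\le\frac12$.

\emph{Step 1: a family of runs.} Since $n$ is a power of two, the Walsh vectors give an orthonormal basis $u_1,\dots,u_{n-1}$ of $\mathbf 1^\perp$ with entries $\pm n^{-1/2}$. Put $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi_a=u_au_a^\top$. For $\zeta\in\C^{n-1}$, consider the operator on $(\C^2)^n$ given by
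\[ W(\zeta)=J+\sum_a\zeta_a\Pi_a . \]
It preserves sums, and it is $\frac1{2T}$-contractive if all $|\zeta_a|\le1-\frac1{2T}$. The run in the theorem has $\zeta_a=1-p$ for all $a$.

Let $R_\phi$ be the real $2\times2$ rotation by $\phi$, acting on $\C^2$. In \emph{instance $(a,\phi)$}, the agents with a positive entry in $u_a$ hold $h$, and the others hold $h\circ R_{-\phi}$. For $\phi=0$ this is the instance in the theorem, whatever $a$ is. The smallest eigenvalue of the Hessian of $f$ is
\[ \lambda(\phi)=\mu+(L-\mu)\frac{1-|\cos\phi|}2 . \]
Thus $\mu\le\lambda(\phi)\le L$, and $\lambda(\phi_0)\ge L\phi_0^2/5$.

All local gradients at $0$ have norm $\mu$. So the minimizer of $f$ has norm at most $\mu/\lambda$, and $\Delta_0\le3\mu^2/(2\lambda)$. By \eqref{eq:safe} and strong convexity,
\[ \|X\|\le(1+\sqrt{3M})\frac\mu\lambda\le\frac\beta2\cdot\frac\mu\lambda \]
whenever all $|\zeta_a|\le1-\frac1{2T}$.

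The gradients are complex-affine maps. Hence $X^{(1)}$ is a polynomial in $\zeta$ of total degree at most $T$. On each complex line through the origin, enlarging the radius from $1-\frac1{2T}$ to $1$ increases its maximum by a factor of at most $(1-\frac1{2T})^{-T}\le2$. We conclude that
\begin{equation}\label{eq:bounded}
|X^{(1)}|\le\frac{\beta\mu}{\lambda(\phi)}\le\beta\quad\text{if all }|\zeta_a|\le1 .
\end{equation}
Write $Z_a(\phi,s)$ for $X^{(1)}$ in instance $(a,\phi)$ when $\zeta_a=1-s$ and $\zeta_b=1-p$ for $b\ne a$. In particular, $Z_a(0,p)=X_\star^{(1)}$.

\emph{Step 2: one split has little influence.} We claim that, for some $a$,
\begin{equation}\label{eq:influence}
|Z_a(0,q)-X_\star^{(1)}|\le\tfrac18 .
\end{equation}
This is trivial if $q=p$, so assume $q=256\beta^2p/n<p$. The averaging below is in the spirit of the hybrid argument of \cite{bbbv}.

The map $\psi(\xi)=(\xi+1-p)/(1+(1-p)\xi)$ preserves the closed unit disc, and $\psi(0)=1-p$. Let $G(\xi_1,\dots,\xi_{n-1})$ be $X^{(1)}$ at $\phi=0$ and $\zeta_a=\psi(\xi_a)$. By \eqref{eq:bounded} and Parseval's identity, the squared moduli of its Taylor coefficients sum to at most $\beta^2$. Hence, for some $a$, the coefficients $c_k$ of the pure powers $\xi_a^k$ satisfy
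\[ \sum_{k\ge1}|c_k|^2\le\frac{\beta^2}{n-1}\le\frac{2\beta^2}n . \]
We have $\psi(\xi)=1-q$ at $\xi=(p-q)/(p+q-pq)\in[0,1)$. At this point $1-\xi^2\ge1-\xi\ge q/(2p)$. The Cauchy--Schwarz inequality gives
\[ |Z_a(0,q)-X_\star^{(1)}|^2=\Big|\sum_{k\ge1}c_k\xi^k\Big|^2\le\frac{4\beta^2p}{nq}=\frac1{64}. \]
Fix this $a$ and write $Z=Z_a$.

\emph{Step 3: a weak split forces slow motion.} The operator defining $Z(\phi,s)$ is
\[ \big[(1-p)I+p(J+\Pi_a)\big]-s\Pi_a . \]
The matrix in brackets has no entries joining the two halves of the split.

Multiply every listed vector of the agents holding $h\circ R_{-\phi}$ by $R_{-\phi}$. In these coordinates, the local operations and the exchanges within each half do not depend on $\phi$. Every term passing between the halves carries one factor $s$ and one factor $R_{\pm\phi}$. Forming the output introduces at most one more factor $R_\phi$. By induction on the operations, the coefficient of $s^k$ in $Z(\phi,s)$ is a trigonometric polynomial in $\phi$ of degree at most $k+1$.

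Apply $\mathcal V_m$ in the variable $\phi$. For each $\phi$, the difference $Z-\mathcal V_mZ$ is a polynomial in $s$ of degree at most $T$, with a zero of order at least $m$ at $0$. By \eqref{eq:bounded}, it is bounded by $4\beta$ on $|1-s|\le1$. Our choice of $m$ gives $m^2\ge\Lambda(m+qT)$, so Lemma~\ref{l:poly} yields
\[ |(Z-\mathcal V_mZ)(\phi,q)|\le4\beta e^{-\Lambda/24}=\tfrac1{16}. \]
Bernstein's inequality gives
\[ |\mathcal V_mZ(0,q)-\mathcal V_mZ(\phi_0,q)|\le2m\cdot3\beta\cdot\phi_0=\tfrac18 . \]
Moreover, \eqref{eq:bounded} gives $|Z(\phi_0,q)|\le5\beta\mu/(L\phi_0^2)=\frac18$. Together these bounds show that $|Z(0,q)|\le\frac38$. With \eqref{eq:influence}, we obtain $|X_\star^{(1)}|\le\frac12$.

\emph{Step 4: conclusion.} For $f=h$ we have $0<\Delta_0\le3\mu/2$. Therefore
\[ \|\nabla f(X_\star)\|^2\ge\frac{\mu^2}4\ge\frac{\mu\Delta_0}6=\frac{L\Delta_0}{240\cdot48^2\,\beta^3m^2}. \]
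By \eqref{eq:params}, $m^2\le2(\Lambda+1)^2+512\Lambda\beta^2pT/n$. Since $\Lambda=\mathcal{O}(\beta)$, we get $\beta^3m^2=\mathcal{O}(M^3\max\{1,pT/n\})$. This proves \eqref{eq:lower}.

For a symmetric method, all agents have identical lists when $\phi=0$, and every $W(\zeta)$ fixes identical inputs. Thus $Z_a(0,s)$ does not depend on $s$, and \eqref{eq:influence} holds with $q=0$. Set $q=0$ in \eqref{eq:params}. Steps 1, 3 and 4 then apply with $m=\lceil\Lambda\rceil$, which gives the last claim. \hfill$\square$

\begin{thebibliography}{99}\footnotesize
\bibitem{mathkar} A. S. Mathkar and V. S. Borkar, ``Nonlinear gossip,'' \emph{SIAM J. Control Optim.}, 2016.
\bibitem{ticopd} H. Liu, C.-Y. Yau, and H.-T. Wai, ``A two-timescale primal-dual algorithm for decentralized optimization with compression,'' arXiv:2501.05701, 2025.
\bibitem{ticopd2} H. Liu, C.-Y. Yau, and H.-T. Wai, ``Decentralized stochastic optimization over unreliable networks via two-timescales updates,'' arXiv:2502.08964, 2025.
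\bibitem{choco} A. Koloskova, S. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{ICML}, 2019.
\bibitem{beer} H. Zhao, B. Li, Z. Li, P. Richt\'arik, and Y. Chi, ``BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{cedef} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
\bibitem{ascent} S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{huangyuan} X. Huang and K. Yuan, ``Optimal complexity in non-convex decentralized learning over time-varying networks,'' arXiv preprint, 2022.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
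\bibitem{sonata} G. Scutari and Y. Sun, ``Distributed nonconvex constrained optimization over time-varying digraphs,'' \emph{Math. Program.}, 2019.
\bibitem{asysonata} Y. Tian, Y. Sun, and G. Scutari, ``Achieving linear convergence in distributed asynchronous multiagent optimization,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{nids} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{zgs} J. Lu and C. Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' \emph{IEEE Trans. Autom. Control}, 2012.
\bibitem{wulu} X. Wu and J. Lu, ``Fenchel dual gradient methods for distributed convex optimization over time-varying networks,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{paramfree} J. Li, X. Chen, S. Ma, and M. Hong, ``Problem-parameter-free decentralized nonconvex stochastic optimization,'' arXiv preprint, 2024.
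\bibitem{sadiev} A. Sadiev et al., ``Improved convergence in parameter-agnostic error feedback through momentum,'' arXiv:2511.14501, 2025.
\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, 2020.
\bibitem{rmiso} W. Powell and H. Lyu, ``Stochastic optimization with arbitrary recurrent data sampling,'' in \emph{ICML}, 2024.
\bibitem{pushsum} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{FOCS}, 2003.
\bibitem{miso} J. Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' \emph{SIAM J. Optim.}, 2015.
\bibitem{dualfree} S. Shalev-Shwartz, ``SDCA without duality, regularization, and individual convexity,'' in \emph{ICML}, 2016.
\bibitem{metropolis} Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, ``The hitting and cover times of Metropolis walks,'' \emph{Theoret. Comput. Sci.}, 2010.
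\bibitem{fastest} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' in \emph{ITCS}, 2022.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 3rd ed. Cambridge Univ. Press, 2002.
\bibitem{lsv} M. Lachance, E. B. Saff, and R. S. Varga, ``Inequalities for polynomials with a prescribed zero,'' \emph{Math. Z.}, 1979.
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, ``Strengths and weaknesses of quantum computing,'' \emph{SIAM J. Comput.}, 1997.
\end{thebibliography}

\end{document}
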